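# How Far Can Causal Matrix Completion Extrapolate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic nearest neighbors (SNN) imputes a missing entry from a fully observed block of anchor rows and columns. Its guarantees hold even when the target row and column resemble none of the anchors, but they require exact low rank. Low rank is usually justified as an approximation to a smooth function of latent factors. We ask how far one can extrapolate when smoothness is the only assumption.

Let the mean outcome be a bounded analytic function of the latent factors. Let $\omega_1,\omega_2\in[0,1)$ be the distances of the target row and column from their anchors, on a scale set by the domain of analyticity. In latent dimension at least two, the entry is identified if $\omega_1+\omega_2<1$. If $\omega_1+\omega_2>1$, it is not identified even from infinitely many noiseless anchors. There is no such horizon when the factors are observed.

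When $N$ anchor rows and $N$ anchor columns each cover a cube, the minimax error inside the horizon is $N^{-(1-\omega_1-\omega_2)/2+o(1)}$. SNN attains it with a universal spectral threshold. A scalar row factor behaves differently: the data always leave at most two possible values, and we find the exact distance up to which they leave only one for every column.

## 1 Introduction

Causal matrix completion estimates entries of a matrix when hidden factors drive both the outcomes and the pattern of missingness. Agarwal, Dahleh, Shah and Shen [1] showed that this is possible even for entries that have no chance of being observed. They assume (i) exact low rank, (ii) that the target row and column lie in the linear spans of the anchors, and (iii) that the anchor block has a well-balanced spectrum.

Two examples show how much extrapolation this permits. In a recommender system, the people who rated a horror film may all have tastes unlike the target user's, and the films that user rated may all be unlike horror films. In panel data, a treated region may differ from every control region, and the post-treatment year may differ from every earlier year. In both cases the row and the column lie outside the latent support of the anchors.

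The usual argument for low rank, repeated in [1], is that $A_{ij}=f(u_i,v_j)$ for a smooth $f$, so the matrix is approximately low rank. The weights needed to extrapolate can, however, amplify the approximation error. This paper determines when extrapolation survives. We take $f$ analytic, so its values on the anchors determine it everywhere. Any failure of identification is then caused by the factors being unobserved.

### 1.1 Two Models with the Same Data: A Teaser

Define

$$F(a,a';b,b')=ab+(1-a)\frac{ab'}{1-ab'}+(1-b)\frac{a'b}{1-a'b}.\tag{1}$$

Wherever the denominators are nonzero,

$$F(1,0;b,b')=F(0,1;b,b')=b,\qquad F(a,a';1,0)=F(a,a';0,1)=a.\tag{2}$$

Give each anchor row and column two independent coordinates with the arcsine law on $[-1,1]$. Put the target row and column at $(2,0)$. With $T_3(y)=4y^3-3y$, let $\varphi_1(u)=T_3(u^{(1)})/26$ and $\varphi_0(u)=u^{(2)}/26$. Compare

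$$f=F(\varphi_1(u),\varphi_0(u);\varphi_1(v),\varphi_0(v)),\qquad \tilde f=F(\varphi_0(u),\varphi_1(u);\varphi_0(v),\varphi_1(v)).$$

Neither function has a pole while all coordinates have modulus at most 3. Since $T_3$ preserves the arcsine law, $(\varphi_1,\varphi_0)$ is exchangeable on the anchors. By (2), the observed entries have the same joint law in both models. Yet the missing entry is 1 under $f$ and 0 under $\tilde f$.

### 1.2 Problem Statement

There are $N$ anchor rows with latent factors $u_1,\dots,u_N$ and $N$ anchor columns with factors $v_1,\dots,v_N$. The target row and column have factors $u_*,v_*$. In the notation of [1], we observe

$$S_{\ell k}=f(u_\ell,v_k)+\varepsilon_{\ell k},\qquad x_\ell=f(u_\ell,v_*)+\varepsilon_{\ell *},\qquad q_k=f(u_*,v_k)+\varepsilon_{*k}.$$

The function and the factors are unknown. The goal is to estimate $A_*=f(u_*,v_*)$.

### 1.3 Contributions & Paper Organization

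**Section 2: Related works.** We compare with results on low-rank completion, nonlinear factor models and analytic extrapolation.

**Section 3: Identification.** We locate the horizon at $\omega_1+\omega_2=1$ for general anchor regions and domains (Theorem 1). We show that scalar factors can be identified beyond it (Theorem 2), and that a continuum of intermediate rows removes it (Proposition 1).

**Sections 4 and 5: Estimation.** We bound the error of SNN with no rank or spectral assumption (Theorem 3) and prove that its exponent is optimal (Theorem 4). Proofs are in the appendices.

### 1.4 Notations

Write $\|g\|_K=\sup_K|g|$. For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm. Bars, as in $\bar S,\bar x,\bar q$, denote means given the factors. The Chebyshev polynomials satisfy $T_n(\cosh y)=\cosh(ny)$. For $\rho>1$, the Bernstein ellipse is $\mathcal B_\rho=\{\cosh y:|\mathrm{Re}\,y|<\log\rho\}$, and $|T_n|\le\rho^n$ on it. Constants $C$ do not depend on $N$.

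## 2 Related Works

**Low-rank models.** The analysis in [1] and its 2026 revision [2] assume exact low rank, span inclusion and a balanced spectrum. For square anchors of fixed rank, the bound in [2] is of order $N^{-1/4}$ up to logarithms. Sharper inference is known for panel patterns under low-rank models [3, 4, 5]. Zhu [6] studies entry-wise estimation with weak factors.

**Beyond low rank.** Smooth latent variable models are approximately low rank [7], a fact used to analyze principal component regression in [8]. Local methods such as [9] rely on latent neighbors of the target.

The closest work is by Simchowitz, Gupta and Zhang [10], who complete a missing block of an infinite-rank bilinear model. They assume that the target covariances are dominated by a constant multiple of the anchor covariances. Analytic models need not satisfy this outside the anchor support. We prove both possibility and impossibility in that regime, and show that the answer depends on the latent dimension.

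**Analytic extrapolation.** With observed inputs, analytic functions can be extrapolated at fractional-power rates [11]; see also [12]. The region $\omega_1+\omega_2<1$ is familiar from the cross theorem for separately holomorphic functions, due to Bernstein, Siciak and Zahariuta [13]. We know of no earlier appearance of it as an identification boundary for latent variable models. Trading regularity between two inverse problems also appears in [14].

**Tools.** Our analysis of the thresholded pseudo-inverse is in the spirit of [15]. The counterexamples exploit the non-uniqueness of latent coordinates known from graphon theory. Appendix C uses a classical Riemann surface construction [16]. Appendix E uses moment matching for Gaussian mixtures [17] and information percolation [18].

## 3 A Causal Framework without Low Rank

### 3.1 Assumptions

A *geometry* is a pair $(E,\Omega)$. Here $E\subset\mathbb R^d$ is a finite union of convex bodies, and $\Omega\subset\mathbb C^d$ is a bounded connected open set that contains $E$ and is closed under conjugation. Let $H(\Omega)$ be the real space of bounded holomorphic functions on $\Omega$ that are real at real points.

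Fix a row geometry $(E_1,\Omega_1)$ and a column geometry $(E_2,\Omega_2)$, of dimensions $d_1$ and $d_2$.

**Assumption 1 (Analytic factor model).** $f\in H(\Omega_1\times\Omega_2)$ and $|f|\le1$. The target factors $u_*\in\Omega_1$ and $v_*\in\Omega_2$ are real.

**Assumption 2 (Anchor coverage).** The anchor factors are independent, with $u_\ell\sim\mu$ and $v_k\sim\nu$. The laws $\mu,\nu$ are supported on $E_1,E_2$, and each is at least $1/3$ times the uniform law on its support.

**Assumption 3 (Selection on latent factors).** Given the factors and the missingness pattern, the noise variables are independent and satisfy $\mathbb E e^{t\varepsilon}\le e^{\sigma^2t^2/2}$ for all real $t$, for a fixed $\sigma>0$.

**Interpretation.** The laws $\mu,\nu$ describe rows and columns after their selection as anchors. The target may lie outside their supports. Finite smoothness could not replace analyticity here, since a small bump at $(u_*,v_*)$ would change $A_*$ and no observed entry.

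### 3.2 Extrapolation Distance

For a real point $u\in\Omega$, let $\omega(u)$ be the least $w\in[0,1]$ such that

$$|g(u)|\le\|g\|_E^{1-w}\,\|g\|_\Omega^{w}\qquad\text{for all }g\in H(\Omega).\tag{3}$$

Inequality (3) then holds for all larger $w\le1$ as well. The function $\omega$ vanishes on $E$, and the classical two-constants theorem gives $\omega<1$.

In the *cube geometry*, $E=[-1,1]^d$ and $\Omega=\mathcal B_\rho^d$. There

$$\omega(u)=\frac{\operatorname{arccosh}\max(1,\|u\|_\infty)}{\log\rho}.\tag{4}$$

To verify (4) for $u\notin E$, call its right side $w$. Testing (3) on $T_n$ of the largest coordinate gives $\omega\ge w$. Conversely, replace each coordinate $\pm\cosh y$ outside $[-1,1]$ by $\pm\cosh(zy/w)$, and apply the three-lines theorem on $0\le\mathrm{Re}\,z<1$ at $z=w$.

A *model* is a tuple $(f,\mu,\nu,u_*,v_*)$ satisfying Assumptions 1 and 2. For $\omega_1,\omega_2\in[0,1)$, let $\mathcal M(\omega_1,\omega_2)$ be the class of models with $\omega(u_*)\le\omega_1$ and $\omega(v_*)\le\omega_2$.

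### 3.3 Identification

Two models are *equivalent* if the noiseless arrays $(\bar S,\bar x,\bar q)$, with infinitely many anchors, have the same law.

**Theorem 1 (The horizon).**

(a) If $\omega_1+\omega_2<1$, equivalent models in $\mathcal M(\omega_1,\omega_2)$ have the same $A_*$.

(b) Suppose $d_1,d_2\ge2$, and let $u_*,v_*$ be any real points with $\omega(u_*)+\omega(v_*)>1$. There are two equivalent models with these target factors, the same $\mu,\nu$, and different values of $A_*$.

**Interpretation.** Lemma 1 below shows that anchor rows reproduce the target row to accuracy about $t^{1-\omega_1}$, using weights of total size about $t^{-\omega_1}$. The same holds for columns. The error on one side is multiplied by the weights on the other, which gives $t^{1-\omega_1-\omega_2}$.

Part (b) shows that no method avoids this loss, even one that knows $u_*,v_*,\mu,\nu$. In both of its models the anchors fit the target row and column arbitrarily well. A good fit therefore does not establish identification.

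The dimension condition in (b) is needed. For the next result, let $d_1=1$, let $\Omega_1$ be simply connected, and let $E_1$ be an interval. Use the hyperbolic distance on $\Omega_1$, normalized so that positive reals $y,y'$ in the right half-plane are at distance $|\log(y/y')|$. Let $\Delta$ be the hyperbolic length of $E_1$, and put

$$s_0=\tfrac12\log\left(1+e^{-2\Delta}\right).$$

**Theorem 2 (Scalar row factors).** In this setting, for any column geometry:

(a) Within an equivalence class of models, $A_*$ takes at most two values.

(b) Equivalent models whose target rows lie within distance $s_0$ of $E_1$ have the same $A_*$, wherever their target columns lie.

(c) The radius $s_0$ is sharp. If $u_*$ is farther than $s_0$ from $E_1$, there is $\eta>0$ such that the conclusion of Theorem 1(b) holds whenever $d_2\ge2$ and $\omega(v_*)>1-\eta$.

**Interpretation.** With a scalar factor, the anchor rows trace an analytic arc. The only ambiguity is the end from which that arc continues to the target. Since $\omega(u_*)>0$ outside $E_1$, part (b) gives identification beyond the horizon of Theorem 1.

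Additional data can also remove the horizon, in any dimension.

**Proposition 1 (Intermediate rows).** Add a sequence of rows that are observed only on the anchor columns, and include their noiseless entries in the definition of equivalence. Suppose that in one model the closure of the row factors almost surely contains a segment in $\Omega_1$ from an interior point of $E_1$ to $u_*$. Then every equivalent model has the same $A_*$.

SNN discards these rows, because they are unobserved in the target column.

## 4 SNN with a Universal Threshold

We use the estimator of [1] with a single group of anchor rows.

1. Compute the singular value decomposition $S=\sum_\ell\hat\tau_\ell\hat u_\ell\hat v_\ell^T$.
2. With $\lambda=16\sigma\sqrt N$, set $W=\sum_{\hat\tau_\ell>\lambda}\hat\tau_\ell^{-1}\hat u_\ell\hat v_\ell^T$.
3. Output $\hat A=\langle x,Wq\rangle$, clipped to $[-1,1]$.

The procedure needs only the noise bound. It does not use the geometries, their dimensions, or $\omega_1,\omega_2$.

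## 5 Theoretical Results

### 5.1 Finite-sample Consistency

**Theorem 3.** Let $d=\max(d_1,d_2)$ and $\omega_1+\omega_2<1$. For every model in $\mathcal M(\omega_1,\omega_2)$, all noise satisfying Assumption 3, and all $N\ge2$,

$$\mathbb E|\hat A-A_*|\le C(\log N)^{2d}\,N^{-(1-\omega_1-\omega_2)/2}.$$

The constant depends only on the geometries and $\sigma$.

### 5.2 Minimax Optimality

**Theorem 4.** Take cube geometries with a common $\rho$, dimensions $d_1,d_2\ge2$, and $\mathcal N(0,\sigma^2)$ noise. If $\omega_1+\omega_2\le1$, then

$$\inf_{\hat A}\ \sup_{\mathcal M(\omega_1,\omega_2)}\mathbb E|\hat A-A_*|=N^{-(1-\omega_1-\omega_2)/2+o(1)},$$

where the infimum is over all estimators based on $(S,x,q)$. If $\omega_1+\omega_2>1$, the left side is bounded away from zero.

### 5.3 Discussion of Results

**The cost of unobserved confounders.** If the factors were observed, one could compute the weights of Lemma 1 with $t=N^{-1/2}$ and apply them to $x$, or do the same with columns. The error would be at most $N^{-(1-\min(\omega_1,\omega_2))/2}$ up to logarithms. With hidden factors the two distances add. For example, at $\omega_1=\omega_2=0.6$, observed factors give error $N^{-1/5}$ up to logarithms, while hidden factors admit no uniformly consistent estimator.

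**What remains open.** We do not settle identification at exactly $\omega_1+\omega_2=1$, although Theorem 4 excludes polynomial rates there. The lower bound on the rate is proved only for cubes. For scalar factors, we do not determine the minimax rate or the best $\eta$ in Theorem 2(c).

## References

[1] A. Agarwal, M. Dahleh, D. Shah, D. Shen. Causal matrix completion. arXiv:2109.15154, 2021.

[2] A. Agarwal, M. Dahleh, D. Shah, D. Shen. Synthetic nearest neighbors: extending synthetic controls for matrix completion with missing not at random data. arXiv:2609.13586, 2026.

[3] J. Bai, S. Ng. Matrix completion, counterfactuals, and factor analysis of missing data. *JASA*, 2021.

[4] J. Choi, M. Yuan. Matrix completion when missing is not at random and its applications in causal panel data models. *JASA*, 2024.

[5] Y. Yan, M. Wainwright. Entrywise inference for missing panel data: a simple and instance-optimal approach. Preprint, 2024.

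[6] Y. Zhu. How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.

[7] M. Udell, A. Townsend. Why are big data matrices approximately low rank? *SIAM J. Math. Data Sci.*, 2019.

[8] A. Agarwal, D. Shah, D. Shen, D. Song. On robustness of principal component regression. arXiv:1902.10920.

[9] Y. Feng. Optimal estimation of large-dimensional nonlinear factor models. arXiv:2311.07243.

[10] M. Simchowitz, A. Gupta, K. Zhang. Tackling combinatorial distribution shift: a matrix completion perspective. arXiv:2307.06457.

[11] L. Demanet, A. Townsend. Stable extrapolation of analytic functions. *Found. Comput. Math.*, 2019.

[12] Extrapolation beyond overlap: minimax risk and model sensitivity. arXiv:2612.45279.

[13] M. Jarnicki, P. Pflug. *Separately Analytic Functions*. EMS, 2011.

[14] A. Bennett, N. Kallus, X. Mao, W. Newey, V. Syrgkanis, M. Uehara. Source condition double robust inference on functionals of inverse problems. Preprint, 2023.

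[15] J. Chiu, L. Demanet. Sublinear randomized algorithms for skeleton decompositions. *SIAM J. Matrix Anal. Appl.*, 2013.

[16] H. Royden. Algebras of bounded analytic functions on Riemann surfaces. *Acta Math.*, 1965.

[17] Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.

[18] E. Abbe, E. Boix. An information-percolation bound for spin synchronization on general graphs. arXiv:1806.03227.

[19] D. Wilhelmsen. A Markov inequality in several dimensions. *J. Approx. Theory*, 1974.

## Appendix A: Synthetic Weights

Throughout, $L=C(\log N)^d$ for a large constant $C$ depending on the geometries. The next lemma applies to rows and to columns.

**Lemma 1.** Suppose $\omega(u_*)\le w\le1$. For large $N$, with probability at least $1-N^{-2}$, the following holds. For every $t\in[1/N,1]$ there is $\beta\in\mathbb R^N$ with

$$\|\beta\|\le\frac{Lt^{-w}}{\sqrt N},\qquad \Big|g(u_*)-\sum_\ell\beta_\ell g(u_\ell)\Big|\le Lt^{1-w}\|g\|_\Omega\quad\text{for all }g\in H(\Omega).$$

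Moreover, $\bar S$ is always within operator norm 1 of a matrix of rank at most $L$.

*Proof.* Write $E$ as a finite union of convex bodies $K$, each inside a polydisc with real center whose double lies in $\Omega$. Let $k=\lceil\log_2N\rceil$. By Cauchy's estimate, the Taylor polynomial $P$ of $g$ of total degree $k$ satisfies $\|g-P\|_K\le\|g\|_\Omega/N$. Applying this to each column of $\bar S$ proves the last claim.

The Markov inequality for convex bodies [19] states that $\|\nabla P\|_K\le4k^2\|P\|_K/\mathrm{width}(K)$. Put $h=\mathrm{width}(K)/(16k^2)$. Then $|P|\ge\|P\|_K/2$ at all points of $K$ within $2h$ of a maximizer of $|P|$.

Fix an $h$-net of $K$ of size $O(k^{2d})$. By convexity, the part of $K$ within $h$ of a net point has probability at least $k^{-2d}/C$. By Chernoff's bound, with probability at least $1-N^{-2}$, all these sets contain at least $Nk^{-2d}/(2C)$ anchors. On this event, writing $\mathbf g=(g(u_\ell))_{\ell\le N}$,

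$$\|g\|_E\le Ck^d\left(\|\mathbf g\|/\sqrt N+\|g\|_\Omega/N\right).$$

Combining this with (3) gives

$$|g(u_*)|\le t^{-w}\left(\|g\|_E+t\|g\|_\Omega\right)\le Lt^{-w}\left(\|\mathbf g\|/\sqrt N+t\|g\|_\Omega\right).$$

Give $\mathbb R^N\oplus H(\Omega)$ the norm in the last parentheses. By Hahn–Banach, the functional $(\mathbf g,g)\mapsto g(u_*)$ extends to this space with norm at most $Lt^{-w}$. Its first component is $\beta$, and its second is the error. ∎

## Appendix B: Proofs of Theorem 1 and Proposition 1

### B.1 Proof of Theorem 1(a)

Couple two equivalent models by drawing their common array first, and then each model's factors from their conditional law. Almost surely, all anchor sequences are dense in their supports. By Borel–Cantelli, the conclusion of Lemma 1 also holds for all large $N$. Fix such a realization, and mark the second model by tildes.

Let $\tilde\alpha$ be the column weights of the *second* model for $t=1/N$. Apply them in the *first* model:

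$$D_N(u)=\sum_{k\le N}\tilde\alpha_kf(u,v_k)-f(u,v_*).$$

Since $\|\tilde\alpha\|_1\le LN^{\omega_2}$, we have $\|D_N\|_{\Omega_1}\le2LN^{\omega_2}$.

Consider any row observed on the anchor columns, with factors $u$ and $\tilde u$ in the two models. Its observed entries agree, so

$$\left|D_N(u)-\big[\tilde f(\tilde u,\tilde v_*)-f(u,v_*)\big]\right|\le\epsilon_N:=LN^{\omega_2-1}.\tag{5}$$

For anchor rows the bracket is zero. Density gives $\|D_N\|_{E_1}\le\epsilon_N$, and (3) gives

$$|D_N(u_*)|\le\epsilon_N^{1-\omega_1}(2LN^{\omega_2})^{\omega_1}\le2LN^{\omega_1+\omega_2-1}\to0.\tag{6}$$

For the target row the bracket is $\tilde A_*-A_*$, which must therefore vanish. ∎

### B.2 Proof of Proposition 1

Let the first model be the one with the segment, parametrized affinely by $\gamma:[0,1]\to\Omega_1$ with $\gamma(1)=u_*$. Define $D_N$ as above, with $\omega_2=\omega(\tilde v_*)$.

By (5) and continuity, $|D_N-D_{N'}|\le\epsilon_N+\epsilon_{N'}$ on the segment. So $D_N$ converges there to a continuous function $D$, with $|D_N-D|\le\epsilon_N$. This limit vanishes on an initial part of the segment, and $D(u_*)=\tilde A_*-A_*$.

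Suppose $D\circ\gamma=0$ on $[0,s]$, where $0<s<1$. Choose an ellipse with foci $0,s$ that $\gamma$ maps into $\Omega_1$. By (4), points slightly beyond $s$ have extrapolation distance below $1-\omega_2$ in this one-dimensional geometry. The computation (6), applied to $D_N\circ\gamma$, shows that $D\circ\gamma$ vanishes at those points too. Hence $D$ vanishes on the whole segment. ∎

### B.3 Proof of Theorem 1(b)

Call $(\varphi_1,\varphi_0)\in H(\Omega)^2$ a *switch* at $u_*$ if:

- $\varphi_1(u_*)=1$ and $\varphi_0(u_*)=0$;
- the planar set $(\varphi_1,\varphi_0)(E)$ is invariant under exchanging coordinates.

Norms of switches are taken over $\Omega$.

**Lemma 2.** Suppose a row switch $(\varphi_1,\varphi_0)$ and a column switch $(\psi_1,\psi_0)$ satisfy $\|\varphi_1\|\|\psi_0\|<1$ and $\|\varphi_0\|\|\psi_1\|<1$. Then the conclusion of Theorem 1(b) holds.

*Proof.* For $u\in E_1$, let $\chi(u)$ be the lexicographically least point of $E_1$ at which $(\varphi_1,\varphi_0)$ equals $(\varphi_0(u),\varphi_1(u))$. This map is Borel. Let $\mu$ be the average of the uniform law and its image under $\chi$. It satisfies Assumption 2, and $(\varphi_1,\varphi_0)$ is exchangeable under it. Construct $\nu$ in the same way. Put

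$$f=cF(\varphi_1,\varphi_0;\psi_1,\psi_0),\qquad\tilde f=cF(\varphi_0,\varphi_1;\psi_0,\psi_1).$$

The denominators in (1) stay away from zero, so Assumption 1 holds for small $c>0$.

In either model, let $(a_\ell,a'_\ell)$ and $(b_k,b'_k)$ be the arguments of $F$ at the anchors. Their joint law is the same in both. By (2), both models have

$$\bar S_{\ell k}=cF(a_\ell,a'_\ell;b_k,b'_k),\qquad\bar x_\ell=ca_\ell,\qquad\bar q_k=cb_k.$$

The models are therefore equivalent. Their targets are $c$ and $0$. ∎

**Lemma 3.** Suppose the geometry has dimension at least two and $0<w<\omega(u_*)$. For every large $R$ there is a switch with $\|\varphi_1\|\le R^{1-w}$ and $\|\varphi_0\|\le R^{-w}$.

*Proof.* Pick $w<w'<\omega(u_*)$. Since (3) fails for $w'$, some $g$ has $\|g\|_E=1$ and $g(u_*)>\|g\|_\Omega^{w'}$. After replacing $g$ by a power, we may assume $g(u_*)\ge B^{w'}$, where $B=3\|g\|_\Omega$.

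The function $g$ is nonconstant, so its gradient is nonzero at some interior point of $E$. Choose an affine $h$ with $h(u_*)=0$ and $\|h\|_E\le1$ whose gradient is linearly independent of that one. Then $(g,h)(E)$ contains a rectangle.

For large $n$, $T_n$ maps any given nondegenerate subinterval of $[-1,1]$ onto $[-1,1]$. So for a fixed large odd $m$ and all large $n$, the map $(T_n\circ g,T_m\circ h)$ sends $E$ onto $[-1,1]^2$. Therefore

$$(\varphi_1,\varphi_0)=(T_n\circ g,\ T_m\circ h)/T_n(g(u_*))$$

is a switch.

We have $|T_n(z)|\le(2|z|+1)^n$, and $T_n(y)\ge y^n$ for $y\ge1$. Thus $\|\varphi_1\|\le B^{n(1-w')}$ and $\|\varphi_0\|\le CB^{-nw'}$. Take $n=\lfloor\log R/\log B\rfloor$. ∎

To prove the theorem, choose positive $w_1<\omega(u_*)$ and $w_2<\omega(v_*)$ with $w_1+w_2>1$. Apply Lemma 3 on both sides with the same $R$. Both products in Lemma 2 are at most $R^{1-w_1-w_2}<1$. ∎

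## Appendix C: Proof of Theorem 2

We first place the row factors of equivalent models on one Riemann surface.

**Lemma 4.** Let $\Sigma$ be a finite disjoint union of copies of $\Omega_1$. Let $\Gamma=(\Gamma_0,\Gamma_1,\dots)$ be holomorphic functions on $\Sigma$, real at real points, with $\Gamma_0$ nonconstant on each copy. Then $\Gamma=G\circ\pi$, where:

- $\pi$ is an open holomorphic map onto a possibly disconnected Riemann surface $X$;
- $G$ has holomorphic coordinates, and $G(p)=G(p')$ for only countably many pairs $p\ne p'$;
- conjugation descends to an anticonformal involution of $X$.

*Proof.* Near $z\in\Sigma$, choose a disc coordinate $y$ with $\Gamma_0=\Gamma_0(z)+y^k$. Let $e$ be the greatest common divisor of the exponents in the Taylor series of all the $\Gamma_j$. Then $\Gamma=G_z(t)$ with $t=y^e$. The germ $G_z$ is determined up to multiplying $t$ by a $(k/e)$-th root of unity. Let $\pi(z)$ be its class, and give $X=\pi(\Sigma)$ the quotient topology.

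Two points of the disc have the same class exactly when they have the same $t$. Otherwise, the identity theorem would make $G_z$ invariant under a nontrivial rotation, contrary to the choice of $e$.

Points with equal classes have small discs with equal images. Points with different classes have small discs with disjoint images, again by the identity theorem. So $\pi$ is open, $X$ is Hausdorff, and the coordinates $t$ are compatible charts. Conjugating Taylor coefficients defines the involution.

Suppose uncountably many pairs $p\ne p'$ have $G(p)=G(p')$. The fibers and critical set of $G_0$ are countable. Hence such pairs accumulate at a pair of distinct points where $G_0$ is a local coordinate. The germs of $G$ at these two points then agree as functions of $G_0$. So the points coincide, a contradiction. ∎

**A common coordinate.** Take two or three equivalent models with pairwise distinct targets, coupled as in Appendix B.1. On one copy of $\Omega_1$ per model, put $\Gamma_0=f(\cdot,v_*)$ and $\Gamma_k=f(\cdot,v_k)$.

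The set $\Gamma(E_1)$ is the closure of the observed anchor rows in the product topology, so it is the same on every copy. If $\Gamma_0$ were constant on one copy, all targets would be equal. Thus Lemma 4 applies.

Write $\pi,\tilde\pi:\Omega_1\to X$ for the maps belonging to any two of the models. For all but countably many $u\in E_1$, we have $\pi(u)\in\tilde\pi(E_1)$. By compactness and symmetry, $\pi(E_1)=\tilde\pi(E_1)$. In particular, $X$ is connected.

Since $G_0$ is bounded and nonconstant, the universal cover of $X$ is the unit disc. Choose the covering so that $0$ lies over a point of $\pi(E_1)$. The involution lifts to a reflection fixing $0$, which we rotate to be conjugation. Lift $\pi,\tilde\pi$ to maps $\Pi,\tilde\Pi$, each sending a point of $E_1$ to $0$. By uniqueness of lifts, they commute with conjugation. Put $p=\Pi(u_*)$ and $\tilde p=\tilde\Pi(\tilde u_*)$.

**Separating the targets.** Let $\alpha$ be the first model's column weights for $t=1/N$, and let $H_N=G_0-\sum_{k\le N}\alpha_kG_k$. For complex $u$, write $f(u,\cdot)=g_1+ig_2$ with $g_1,g_2\in H(\Omega_2)$ bounded by 1. Lemma 1 then shows that $H_N\to0$ uniformly on $\pi(\Omega_1)$.

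The two target rows agree on the anchor columns, so $H_N(\tilde\pi(\tilde u_*))\to\tilde A_*-A_*\ne0$. For large $N$, therefore,

$$\sup_{\pi(\Omega_1)}|H_N|<|H_N(\tilde\pi(\tilde u_*))|.\tag{7}$$

The fixed set of the involution is a one-dimensional manifold. Since $\Omega_1\cap\mathbb R$ is an interval, one component of it contains both $\pi(E_1)$ and $\tilde\pi(\tilde u_*)$. By (7), $\pi(E_1)$ is not that whole component, so it is an arc. Consequently, $\Pi(E_1)$ and $\tilde\Pi(E_1)$ both equal its lift through $0$, an interval $[p_-,p_+]$.

Next, $\tilde p$ cannot lie between two real points of $\Pi(\Omega_1)$. If it did, join those points by a path in $\Pi(\Omega_1)$, reflected where necessary into the closed upper half-plane. The path and its mirror image surround $\tilde p$. The maximum principle for the lift of $H_N$ then contradicts (7).

The same holds with the models exchanged. Hence $p$ and $\tilde p$ lie on opposite sides of $[p_-,p_+]$. Three points cannot be pairwise on opposite sides of an interval, which proves (a).

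**Proof of (b).** Suppose the two targets differ. After a real affine change of coordinate, $\tilde p=0$ and $p=1$. Then $0<p_-<p_+<1$, and both $\Pi$ and $1-\tilde\Pi$ omit $(-\infty,0]$. Exchanging these two functions if necessary, assume $p_-+p_+\le1$.

The function $\sqrt\Pi$ maps $\Omega_1$ into a bounded part of the right half-plane. By Schwarz–Pick, it strictly decreases hyperbolic distances. Comparing $u_*$ with its nearest point in $E_1$ gives $1/p_+<e^{2s_0}$. Comparing points of $E_1$ gives $p_-/p_+\ge e^{-2\Delta}$. Therefore

$$e^{2s_0}>\frac{p_++p_-}{p_+}\ge1+e^{-2\Delta},$$

contrary to the definition of $s_0$.

**Proof of (c).** Let $s>s_0$ be the distance from $u_*$ to $E_1$. Take a conformal map $\phi$ of $\Omega_1$ onto the right half-plane, real at real points, with $\phi(E_1)=[1,e^\Delta]$ and $\phi(u_*)=e^{\Delta+s}$. Put

$$\Pi=\left(\frac{\phi+\epsilon}{1+\epsilon\phi}\right)^2,\qquad[p_-,p_+]=\Pi(E_1),\qquad p=\Pi(u_*).$$

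Since $e^{2(\Delta+s)}>1+e^{2\Delta}$, we have $\tilde p:=p_-+p_+-p<0$ for small $\epsilon>0$.

The closure of $\Pi(\Omega_1)$ is compact and misses $(-\infty,0]$. Runge's theorem gives a polynomial close to 0 on this set and close to 1 at $\tilde p$. After symmetrizing and an affine correction, we obtain a real polynomial $r$ with $|r|\le1/2$ on $\Pi(\Omega_1)$, $r(p)=0$ and $r(\tilde p)=1$.

The functions $\varphi_1=r(p_-+p_+-\Pi)$ and $\varphi_0=r(\Pi)$ form a switch, and so do their $k$-th powers. Let $B=\|\varphi_1\|$, $R=(2B)^k$ and $\eta=\log2/\log(2B)$. These powers have norms at most $R^{1-\eta}$ and $R^{-\eta}$.

If $d_2\ge2$ and $\omega(v_*)>1-\eta$, apply Lemma 3 to the columns with some $w>1-\eta$ and large $k$. Lemma 2 completes the proof. ∎

## Appendix D: Proof of Theorem 3

We may assume $N$ is large. A union bound over two $1/4$-nets of the sphere gives

$$\mathbb P(\|S-\bar S\|>\lambda/2)\le81^Ne^{-8N}\le e^{-3N}.$$

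Work on the event that $\|S-\bar S\|\le\lambda/2$ and Lemma 1 holds on both sides. Because of clipping, the complement contributes $O(N^{-2})$ to the risk.

Set $t=\lambda/N$ and $B_j=Lt^{-\omega_j}/\sqrt N$ for $j=1,2$. Let $\beta,\alpha$ be the row and column weights. Lemma 1 gives

$$\|\beta\|\le B_1,\quad\|\alpha\|\le B_2,\quad\|\bar q-\bar S^T\beta\|\le\lambda B_1,\quad\|\bar x-\bar S\alpha\|\le\lambda B_2,$$

and $|A_*-\beta^T\bar x|\le Lt^{1-\omega_1}$. Hence

$$\bar q=S^T\beta+e_1,\qquad\bar x=S\alpha+e_2,\qquad\|e_j\|\le2\lambda B_j.$$

*Bounding the bias.* We have $\|W\|\le1/\lambda$. Both $\mathcal P=WS^T$ and $W^TS$ are orthogonal projections, and $\|(I-\mathcal P)S\|\le\lambda$. Thus

$$\|W\bar q\|\le3B_1,\qquad\|W^T\bar x\|\le3B_2,\qquad\|(I-\mathcal P)\bar x\|\le3\lambda B_2.$$

It follows that

$$|\bar x^TW\bar q-\beta^T\bar x|=|(W^T\bar x)^Te_1-\beta^T(I-\mathcal P)\bar x|\le9\lambda B_1B_2=9L^2t^{1-\omega_1-\omega_2}.$$

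*Bounding the noise.* By the last claim of Lemma 1, at most $L$ singular values of $S$ exceed $\lambda$. So $\|W\|_F^2\le L/\lambda^2$.

Given $S$ and the factors, the difference $x^TWq-\bar x^TW\bar q$ consists of two linear terms and one bilinear term in the noise of $x$ and $q$. These terms are uncorrelated. Its second moment is therefore at most

$$9\sigma^2(B_1^2+B_2^2)+\sigma^4L/\lambda^2\le CL^2t^{2(1-\omega_1-\omega_2)}.$$

*Collecting terms.* The expected error is at most $CL^2t^{1-\omega_1-\omega_2}$, and $t=16\sigma/\sqrt N$. ∎

## Appendix E: Proof of Theorem 4

Theorem 3 and clipping give the upper bound. Theorem 1(b) handles $\omega_1+\omega_2>1$. It remains to prove the lower bound when $\gamma:=1-\omega_1-\omega_2\ge0$.

We truncate the geometric series in (1), which leaves a small discrepancy between the two models. An estimator that learned the latent factors could detect it. We therefore extend each series by a chain of terms whose factors are too weak to learn.

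### E.1 Construction

Fix $0<\epsilon<1/2$. Put $J=\lceil1/\epsilon\rceil$, $M=4J$ and $m=M^{2J+1}+1$.

Give the anchors independent coordinates, arcsine in the first two and uniform in the rest. Assumption 2 holds because $(2/\pi)^2>1/3$. Set

$$u_*=(\cosh(\omega_1\log\rho),0,\dots,0),\qquad v_*=(\cosh(\omega_2\log\rho),0,\dots,0).$$

Let $P=T_n(u_*^{(1)})$ and $Q=T_n(v_*^{(1)})$. Fix $n$ so large that

$$1\le\Lambda:=\rho^{n+m}/(PQ)\le\rho^{(n+m)(\gamma+\epsilon)}.$$

The only parameter that grows with $N$ is

$$K=\left\lceil\frac{(1/2+\epsilon)\log N}{(n+m)\log\rho}\right\rceil.$$

In the first model, the *visible* variables are

$$(a,a')=\big(T_n(u^{(1)}),T_m(u^{(2)})\big)/P,\qquad(b,b')=\big(T_n(v^{(1)}),T_m(v^{(2)})\big)/Q.$$

In the second model, exchange the entries of each pair. On the anchors, the visible variables have the same law in both models.

In both models, the *hidden* variables are $\xi_j=T_{M^j}(u^{(2)})$ and $\zeta_j=T_{M^j}(v^{(2)})$ for $1\le j\le2J$. They equal 1 at the targets, since $4$ divides $M$.

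For $1\le k\le K$, let $a_k,a'_k,b_k,b'_k$ be the $k$-th powers of $a,a',b,b'$. For $1\le j\le J$, put

$$a_{K+j}=a_K\xi_j,\quad b'_{K+j}=b'_K\zeta_j,\quad a'_{K+j}=a'_K\xi_{J+j},\quad b_{K+j}=b_K\zeta_{J+j}.$$

Define

$$F_0=ab+\sum_{k=1}^{K+J-1}\left[(a_k-a_{k+1})b'_k+a'_k(b_k-b_{k+1})\right].$$

The two mean functions, each in its own variables, are

$$f=cF_0,\qquad\tilde f=c\left(F_0+a_{K+J}b'_{K+J}+a'_{K+J}b_{K+J}\right).$$

Substituting the target factors and telescoping gives $\bar x=ca$ and $\bar q=cb$ in both models. The targets are $c$ and $0$.

On $\Omega_1\times\Omega_2$ we have $|ab'|,|a'b|\le\Lambda$, so each monomial is bounded by $C\Lambda^K$. Assumption 1 therefore holds with $c=1/(CK\Lambda^K)$. For large $N$,

$$c\ge N^{-\gamma/2-2\epsilon},\qquad\delta:=c(PQ)^{-K}\le N^{-1/2-\epsilon}.\tag{8}$$

The terms containing hidden variables form two chains. One is

$$c(ab')^K\sum_{t\ge1}(-1)^th_{t-1}h_t,\qquad(h_0,\dots,h_{2J})=(1,\xi_1,\zeta_1,\dots,\xi_J,\zeta_J).\tag{9}$$

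The other has coefficient $c(a'b)^K$ and uses the remaining hidden variables, with rows and columns exchanged. Both coefficients are bounded by $\delta$ on the anchors. The sums end at $2J-1$ in the first model and at $2J$ in the second.

Condition from now on on all visible variables. We show that the total variation distance between the two data laws tends to zero, uniformly in this conditioning.

### E.2 Making the Hidden Variables Independent

Write $u^{(2)}=\cos\Theta$ with $\Theta$ uniform on the circle. A monomial of degree less than $M$ in the $\xi_j$ has frequencies $\sum_jk_jM^j$ with $\sum_j|k_j|<M$. Such a frequency has modulus less than $m$, and it vanishes only if every $k_j$ is zero.

The shift $\Theta\mapsto\Theta+2\pi/m$ preserves the visible variables, so conditioning on them removes all nonzero frequencies. Thus the conditional moments of $\xi$ of degree less than $M$ equal those of independent arcsine variables. The same holds for $\zeta$.

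We use the following standard bound. Suppose random vectors $Z,Z'$ have norm at most $\theta\le1$ and equal moments of degree less than $M$. Add standard Gaussian noise to each. Relative to the Gaussian law, their densities differ in squared $L^2$ norm by

$$\sum_{k\ge M}\frac{\|\mathbb EZ^{\otimes k}-\mathbb EZ'^{\otimes k}\|_F^2}{k!}\le4\theta^{2M}.$$

Their total variation distance is therefore at most $\theta^M$.

Given all other variables, a row's hidden vector affects only that row of $S$, and does so linearly. The bound applies with $\theta=4J\delta\sqrt N/\sigma\le CN^{-\epsilon}$. Columns are treated in the same way.

Replace the $2N$ hidden vectors, one at a time, by vectors of independent arcsine variables. Each model's law changes by at most $2N\theta^M=o(1)$.

### E.3 The Last Term Is Undetectable

Condition also on the absolute values of the hidden variables. Their signs are now independent and uniform.

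Split the noise in $S$ into $4J$ independent Gaussian matrices of entry variance $\sigma^2/(4J)$. Assign one to each term of the two chains, and reveal the noisy terms separately. In the first model, the last term of each chain is pure noise. This extra information can only increase the distance between the laws. The two chains are independent, so it suffices to treat (9).

Form a graph with $2J$ layers of $N$ vertices, joining consecutive layers completely. Layer $t$ carries the signs of $h_t$. Reveal the signs of layer 1, which makes the term $t=1$ redundant.

After rescaling, in the second model each edge $e=\{y,z\}$ reports

$$Y_e=w_es_ys_z+\mathcal N(0,1),\qquad|w_e|\le w:=2\sqrt J\,\delta/\sigma,$$

where $w_e$ is known. In the first model, the $N^2$ edges between the last two layers report pure noise instead. Put $\eta=4Nw^2\le CN^{-2\epsilon}$.

Expose these last edges one at a time, after all other observations. Let $m_e$ be the conditional mean of $s_ys_z$ given the past, in the second model. The chi-squared divergence of the next observation from $\mathcal N(0,1)$ is

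$$\cosh(w_e^2)+m_e^2\sinh(w_e^2)-1\le w^4+2w^2m_e^2.$$

The chain rule bounds the Kullback–Leibler divergence of the second model from the first:

$$\mathrm{KL}\le\sum_e\left(w^4+2w^2\,\mathbb Em_e^2\right).\tag{10}$$

We now use the information-percolation bound [18, Proposition 3.2 and Theorem 3.6]:

> Place independent uniform signs on the vertices of a finite graph. Let each edge $e$ report the product $s_e$ of its endpoint signs through an independent symmetric channel, with output $Y_e$. Then $\mathbb E[\mathbb E[s_ys_z\mid Y]^2]$ is at most the probability that $y$ and $z$ are connected when each edge is opened independently with probability $\mathbb E[\mathbb E[s_e\mid Y_e]^2]$.

By global sign symmetry, revealing layer 1 is equivalent to joining it to an extra root vertex by noiseless edges. Every other edge is open with probability $\mathbb E\tanh^2(w_eY_e)\le2w^2$.

Let $y$ be the endpoint of $e$ in the last layer. Open paths from $y$ to $z$ that avoid the root have total probability at most

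$$\sum_{k\ge1}(2N)^{k-1}(2w^2)^k\le4w^2.$$

A path through the root must begin with $2J-1$ open Gaussian edges, an event of probability at most $\eta^{2J-1}$. By Jensen's inequality, conditioning on all edges can only increase $\mathbb Em_e^2$. Thus $\mathbb Em_e^2\le4w^2+\eta^{2J-1}$, and (10) gives

$$\mathrm{KL}\le\eta^2+N\eta^{2J}\to0.$$

*Collecting terms.* Pinsker's inequality and Appendix E.2 show that the two original data laws have total variation distance $o(1)$. Their targets differ by $c$, so every estimator has expected error at least $c(1-o(1))/2$ in one of them. By (8), and since $\epsilon$ is arbitrary, the minimax risk is at least $N^{-\gamma/2-o(1)}$. ∎
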